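# A SHARP FORM OF PROPERTY (∗) FOR NONLINEAR CONJUGATE GRADIENT METHODS WITH STRONG WOLFE LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Han, Liu, Sun, Yin, and Yuan [*SIAM J. Optim.*, 10 (1999), pp. 345–358] proved that conjugate gradient methods with $\beta_k\ge0$, descent directions, and strong Wolfe line searches satisfy $\liminf\|g_k\|=0$ if the gradient is Lipschitz, the level set is bounded, and Property (∗) of Gilbert and Nocedal holds. In the same setting we determine how far this property can be weakened. Suppose that $\beta_k\le b\in[1,\infty]$, and that $\beta_k\le1-\varphi(t)$ after each short step of length $t$, where $\varphi$ is nondecreasing with values in $[0,1)$. Convergence follows if $b=1$, if $b<\infty$ and $\limsup_{t\downarrow0}\varphi(t)/t=\infty$, or if $\int_0^1dt/\varphi(t)<\infty$. In all other cases, for any sufficient decrease parameter below $1/2$, it can fail on a convex function of two variables.

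A weighted version shows that, in this setting, the truncated Hestenes–Stiefel and Liu–Storey methods do not need sufficient descent. For the truncated Polak–Ribière method we also remove the boundedness of the level set, still without sufficient descent, when the objective is bounded below and definable in an o-minimal structure.

**Key words.** conjugate gradient method, descent condition, Property (∗), global convergence, definable function

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. To minimize $f$, a conjugate gradient method generates

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.1}$$

where $g_k=g(x_k)$. We write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $h_k=-g_k^Td_k$, and we use the Euclidean norm. The step-length $\lambda_k>0$ satisfies the strong Wolfe conditions

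$$f(x_{k+1})\le f(x_k)-\rho\lambda_kh_k,\qquad |g_{k+1}^Td_k|\le\sigma h_k,\tag{1.2}$$

with $0<\rho<\sigma<1$. The Fletcher–Reeves, Dai–Yuan, Polak–Ribière, Hestenes–Stiefel, and Liu–Storey parameters are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},$$

$$\beta_k^{\rm PR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm LS}=\frac{g_k^Ty_{k-1}}{h_{k-1}}.$$

By convergence we always mean

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.3}$$

Powell [15] showed that the Polak–Ribière method can fail. Gilbert and Nocedal [8] then proved convergence for methods with $\beta_k\ge0$ that have *Property (∗)*: if $\|g_k\|$ stays between two positive constants, there are $b>1$ and $\delta>0$ with

$$|\beta_k|\le b,\qquad \|s_{k-1}\|\le\delta\ \Longrightarrow\ |\beta_k|\le\frac1{2b}.\tag{1.4}$$

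They assumed a Lipschitz gradient, a bounded level set, and the sufficient descent condition $h_k\ge c\|g_k\|^2$. Dai, Han, Liu, Sun, Yin, and Yuan [2, Theorem 3.5] showed that under (1.2) the last assumption can be reduced to $h_k>0$.

Later, Dai and Yuan [6] gave a general convergence condition on the sequence $\{\beta_k\}$ alone. Dai [1] unified several analyses by his Property (#), which inserts weights $\psi_k/\psi_{k-1}$ in (1.4) and uses the constants $b$ and $1/b$. Other authors change the formula for $\beta_k$ so as to enforce sufficient descent [3, 9] or an angle condition [13]. See [10] for a survey.

Properties (∗) and (#) both bound $\beta_k$ at every iteration, and both require one short step to offset one long step. The bound is a real obstacle for $\beta_k^{\rm HS}$ and $\beta_k^{\rm LS}$, whose denominators are comparable to $h_{k-1}$. The convergence proofs known to us for their truncations at zero either assume sufficient descent, as in [8], or cap the parameter, as in [16].

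We replace (1.4) by

$$\beta_k\le b,\qquad \|s_{k-1}\|\le\delta\ \Longrightarrow\ \beta_k\le1-\varphi(\|s_{k-1}\|),\tag{1.5}$$

where $b\in[1,\infty]$ and $\varphi:(0,\infty)\to[0,1)$ is nondecreasing. Call the pair $(\varphi,b)$ *admissible* if at least one of the following holds, with the convention $1/0=\infty$:

- (i) $b=1$;
- (ii) $b<\infty$ and $\limsup_{t\downarrow0}\varphi(t)/t=\infty$;
- (iii) $\int_0^1dt/\varphi(t)<\infty$.

Our main result is that, under the remaining hypotheses of [2, Theorem 3.5], every admissible pair guarantees (1.3), and that for $\rho<1/2$ no other pair does. For example, it suffices that $\beta_k\le1-\|s_{k-1}\|^{1/2}$ after short steps, with arbitrary nonnegative values after all other steps.

Section 2 collects estimates that do not depend on a formula for $\beta_k$. Section 3 proves sufficiency in a weighted form and applies it to the classical parameters. It also treats Polak–Ribière-type methods on definable functions with unbounded level sets. Section 4 proves necessity, and section 5 contains closing remarks.

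## 2. Estimates for general conjugate gradient methods.

In sections 2 and 3, a *method* means an infinite iteration (1.1) satisfying (1.2) and

$$h_k>0,\qquad \beta_k\ge0\qquad\text{for all }k.\tag{2.1}$$

ASSUMPTION 2.1. *The function $f$ is bounded below, and $g$ is Lipschitz with constant $L>0$ on $\mathcal L=\{x:f(x)\le f(x_1)\}$.*

This assumption makes $g$ bounded on $\mathcal L$. Indeed, let $x\in\mathcal L$ with $g(x)\ne0$. While $x-tg(x)$ lies in $\mathcal L$, the derivative of $f(x-tg(x))$ is at most $-(1-Lt)\|g(x)\|^2$. So the point stays in $\mathcal L$ for $0\le t\le1/L$, and integration gives

$$\|g(x)\|\le\Gamma:=[2L(f(x_1)-\inf f)]^{1/2}.$$

Put

$$\ell_k=\|s_k\|,\qquad a_k=1/\|d_k\|,\qquad u_k=a_kd_k,\qquad z_k=a_kh_k.$$

By (1.2), $\rho z_k\ell_k\le f(x_k)-f(x_{k+1})$ and $(1-\sigma)z_k\le y_k^Tu_k$. This gives the estimates of Wolfe [18] and Zoutendijk [19]:

$$(1-\sigma)z_k\le L\ell_k,\qquad \sum_kz_k\ell_k<\infty,\qquad \sum_kz_k^2<\infty.\tag{2.2}$$

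By (2.1) no gradient $g_k$ vanishes. Hence, if (1.3) fails, there is $\gamma>0$ such that

$$\|g_k\|\ge\gamma\qquad\text{for all }k.\tag{2.3}$$

The next lemma describes such an iteration. Part (a) follows [2, Theorem 2.3], parts (b) and (d) follow [8], and products of the $\beta_k$ are used in [6].

LEMMA 2.2. *Suppose that Assumption 2.1 and (2.3) hold. There are $k_0\ge2$ and $C_0>0$ such that $\beta_k>0$ for $k\ge k_0$ and the following hold.*

(a) *$a_k\le C_0(z_{k-1}+z_k)$ for $k\ge k_0$.*

(b) *$\|u_k-u_{k-1}\|\le2\Gamma a_k$ for $k\ge k_0$.*

(c) *With $P_k=\prod_{j=k_0}^k\beta_j$, the sequence $a_kP_k$ has a finite positive limit. In particular, $P_k\to\infty$.*

(d) *If $k_0\le i\le j$ and $\sum_{k=i}^ja_k\le1/(4\Gamma)$, then $\sum_{k=i}^j\ell_k\le2\|x_{j+1}-x_i\|$.*

*Proof.* By (1.1) and (1.2),

$$\gamma^2\le\|g_k\|^2=h_k+\beta_kg_k^Td_{k-1}\le h_k+\beta_kh_{k-1}.\tag{2.4}$$

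Since $\beta_kh_{k-1}=z_{k-1}\|d_k+g_k\|$, we get $\gamma^2\le(z_{k-1}+z_k)\|d_k\|+\Gamma z_{k-1}$. As $z_k\to0$, part (a) follows with $C_0=2/\gamma^2$. Consequently $\sum a_k^2<\infty$.

For large $k$ we thus have $\beta_kd_{k-1}=d_k+g_k\ne0$. Hence $\beta_k>0$ and $u_{k-1}=(d_k+g_k)/\|d_k+g_k\|$. The inequality $\big\|p/\|p\|-q/\|q\|\big\|\le2\|p-q\|/\|p\|$ now gives (b).

Next,

$$\left(\frac{a_kP_k}{a_{k-1}P_{k-1}}\right)^2=\frac{\|d_k+g_k\|^2}{\|d_k\|^2}=1-2z_ka_k+\|g_k\|^2a_k^2 .$$

These numbers are positive, and their deviations from $1$ are absolutely summable. Their product converges to a positive number, which proves (c).

Under the hypothesis of (d), part (b) gives $\|u_k-u_i\|\le1/2$ for $i\le k\le j$. So $u_i^Ts_k\ge\ell_k/2$, and summation proves (d). □

## 3. Global convergence.

We state the main theorem with weights, an idea taken from Dai [1].

PROPERTY (A). *A method has Property* (A) *if, whenever (2.3) holds, there are an admissible pair $(\varphi,b)$, a number $\delta>0$, and weights $\psi_k$ such that for all large $k$*

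$$\beta_k\le b\,\frac{\psi_k}{\psi_{k-1}},\qquad \ell_{k-1}\le\delta\ \Longrightarrow\ \beta_k\le\big(1-\varphi(\ell_{k-1})\big)\frac{\psi_k}{\psi_{k-1}}.\tag{3.1}$$

*Here either all $\psi_k$ lie between two positive constants, or $\psi_k=h_k$ for all $k$. The first inequality is void if $b=\infty$.*

Property (∗) is the special case $\psi_k\equiv1$, $1<b<\infty$, $\varphi\equiv1-1/(2b)$.

THEOREM 3.1. *Suppose that Assumption 2.1 holds and that $\mathcal L$ is bounded. Then every method (1.1), (1.2), (2.1) with Property* (A) *satisfies (1.3).*

*Proof.* Assume (2.3), and set $V_k=\psi_k/P_k>0$. By Lemma 2.2(c), either $V_k/a_k$ or $V_k/z_k$, according to the type of weights, stays between two positive constants. In both cases, Lemma 2.2(a) and (2.2) give constants $C,\kappa>0$ such that

$$V_k\to0,\qquad a_k\le C(V_{k-1}+V_k),\qquad \kappa V_{k+1}\le\max\{\ell_k,\ell_{k+1}\}.\tag{3.2}$$

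From now on all indices are at least $k_1$, where $k_1>k_0$ is so large that (3.1) and (3.2) apply.

Call $k$ *short* if $\ell_k\le\delta$, and *long* otherwise. Since $V_k/V_{k+1}=\beta_{k+1}\psi_k/\psi_{k+1}$, condition (3.1) says that

$$\frac{V_k}{V_{k+1}}\le b\quad\text{for all }k,\qquad \frac{V_k}{V_{k+1}}\le1-\varphi(\ell_k)\le1\quad\text{for short }k.\tag{3.3}$$

Together with (3.2) and the monotonicity of $\varphi$, this yields

$$\frac{V_k}{V_{k+2}}\le\exp\big(-\varphi(\kappa V_{k+1})\big)\qquad\text{if $k$ and $k+1$ are short.}\tag{3.4}$$

Let $\eta=1/(8C\Gamma)$ and $M=1+\lceil2\operatorname{diam}(\mathcal L)/\delta\rceil$. For every finite interval $I$ of indices,

$$\sum_{k\in I}V_k\le\eta\quad\Longrightarrow\quad I\text{ contains at most $M$ long indices.}\tag{3.5}$$

To see this, delete the first index of $I$. By (3.2), the sum of $a_k$ over the rest is at most $1/(4\Gamma)$. By Lemma 2.2(d), the corresponding steps have total length at most $2\operatorname{diam}(\mathcal L)$.

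We now treat the three kinds of admissible pairs.

*Case* (i). If $b=1$, then $V_k$ is nondecreasing. This contradicts $0<V_k\to0$.

*Case* (ii). We may assume $b>1$. Put $T=b^{M+1}$, and take any $v>0$ with $Tv\le V_{k_1}$. Let $i$ be the last index with $V_i\ge Tv$, and let $j$ be the first index after $i$ with $V_j<v$. By (3.3), $V_{i+1}\ge b^Mv$. Hence $I=\{i+1,\dots,j-1\}$ is nonempty, and

$$v\le V_k<Tv\quad(k\in I),\qquad \prod_{k\in I}\frac{V_k}{V_{k+1}}=\frac{V_{i+1}}{V_j}>b^M.\tag{3.6}$$

Let $N=|I|$, and let $m$ be the number of long indices in $I$. Then $m>M$ by (3.3) and (3.6).

Put $q=\lfloor\eta/(Tv)\rfloor$, and let $v$ be so small that $q\ge16M$. By (3.5), a subinterval of $I$ with at most $q$ elements contains at most $M$ long indices. Therefore

$$N>q,\qquad m\le M\lceil N/q\rceil\le2MN/q\le N/8.$$

Form $\lfloor N/2\rfloor$ disjoint pairs of consecutive indices in $I$. At least $\lfloor N/2\rfloor-m\ge N/4$ of them consist of two short indices. Applying (3.4) to these pairs and (3.3) to the other indices gives

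$$1<\frac{V_{i+1}}{V_j}\le\exp\left(\frac{2MN}{q}\ln b-\frac N4\varphi(\kappa v)\right).$$

Since $q\ge\eta/(2Tv)$, it follows that

$$\varphi(\kappa v)<\frac{8M\ln b}{q}\le\frac{16MT\ln b}{\eta}\,v .$$

This holds for every sufficiently small $v$, which contradicts (ii).

*Case* (iii). Here $\varphi>0$. There are infinitely many long indices, since otherwise $V_k$ would eventually be nondecreasing. Let $i<j$ be successive long indices, and call $\{i+1,\dots,j\}$ a *run*. On a run, $V_k$ is nondecreasing.

For $v>0$, the indices of the run with $v<V_k\le2v$ form an interval. Suppose that it has $N\ge1$ elements. All but possibly the last are short, so (3.4) gives $\lfloor(N-1)/2\rfloor\varphi(\kappa v)\le\ln2$. Thus $N\le2+2/\varphi(\kappa v)\le4/\varphi(\kappa v)$, and the sum of these $V_k$ is at most

$$\frac{8v}{\varphi(\kappa v)}\le16\int_{v/2}^v\frac{dt}{\varphi(\kappa t)}.$$

Adding over $v=V_j/2,\,V_j/4,\dots$, we obtain

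$$\sum_{k=i+1}^jV_k\le16\int_0^{V_j}\frac{dt}{\varphi(\kappa t)}.$$

By (iii), the right side tends to zero as $j\to\infty$. So the sum of $V_k$ over $M+1$ consecutive runs is eventually at most $\eta$. These runs contain $M+1$ long indices, which contradicts (3.5). □

We next apply the theorem to the classical parameters.

COROLLARY 3.2. *Suppose that Assumption 2.1 holds and that $\mathcal L$ is bounded. Fix $\tau\in[0,1]$ and one of the formulas*

$$\text{(a) }\ \hat\beta_k=(1-\tau)\beta_k^{\rm FR}+\tau\beta_k^{\rm PR},\qquad \text{(b) }\ \hat\beta_k=(1-\tau)\beta_k^{\rm DY}+\tau\beta_k^{\rm HS},\qquad \text{(c) }\ \hat\beta_k=\beta_k^{\rm LS}.$$

*Then every method (1.1), (1.2), (2.1) with $\beta_k\le\max\{0,\hat\beta_k\}$ satisfies (1.3).*

*Proof.* Assume (2.3), and first let $\tau>0$. If $\ell_{k-1}\le\delta:=\gamma/(4L)$, then $|g_k^Ty_{k-1}|\le\|g_k\|^2/4$. The common numerator in (a) and (b) then satisfies

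$$(1-\tau)\|g_k\|^2+\tau g_k^Ty_{k-1}\le\theta\|g_k\|^2,\qquad\theta:=1-\tau/2<1.$$

In case (a), Property (A) therefore holds with $\psi_k=\|g_k\|^2$, $b=\infty$, and $\varphi\equiv1-\theta$.

For the other cases put $E_k=d_{k-1}^Ty_{k-1}$. By (1.2), $(1-\sigma)h_{k-1}\le E_k\le2h_{k-1}$. If $\ell_{k-1}\le\delta$, we have $\beta_kE_k\le\theta\|g_k\|^2$ in case (b), and the same bound with $\theta=1/2$ in case (c). Hence

$$h_k-\beta_kh_{k-1}=\|g_k\|^2-\beta_kE_k\ge(\theta^{-1}-1)(1-\sigma)\beta_kh_{k-1}.$$

Thus $\beta_k\le\theta'h_k/h_{k-1}$, where $\theta'=[1+(\theta^{-1}-1)(1-\sigma)]^{-1}<1$. So Property (A) holds with $\psi_k=h_k$, $b=\infty$, and $\varphi\equiv1-\theta'$.

If $\tau=0$ in (a) or (b), the same inequalities hold for every $k$ with $\theta=\theta'=1$, and we take $b=1$, $\varphi\equiv0$. In all cases Theorem 3.1 applies. □

The Fletcher–Reeves, Dai–Yuan, and truncated Polak–Ribière cases are known from [4], [5], and [2]. The point of the corollary is that it also covers $\max\{0,\beta_k^{\rm HS}\}$ and $\max\{0,\beta_k^{\rm LS}\}$, with no cap and no sufficient descent.

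We now turn to unbounded level sets. By [2, Theorem 4.1], Assumption 2.1 alone does not make the truncated Polak–Ribière method converge. We show that it does when $f$ is *definable*, meaning that its graph belongs to an o-minimal structure on the real field [7].

Semialgebraic functions are definable. So are functions built from them with finitely many exponentials and logarithms [17]. An example is the regression loss $\sum_i r_i(x)^2/(1+r_i(x)^2)$ with affine $r_i$, which satisfies Assumption 2.1 and may have unbounded level sets.

We use two standard facts [7]. Sets described by first-order formulas in definable data are definable. A definable function on $\mathbb R^n$ is $C^1$ on an open definable set whose complement has measure zero. We also need the quasi-convex decomposition with parameters.

LEMMA 3.3 (Kurdyka and Parusiński [12]; see also [11]). *Let $A\subset\mathbb R^p\times\mathbb R^n$ be definable. There are $N_0$ and $K\ge1$ such that every fiber $\{x:(w,x)\in A\}$ is a union of at most $N_0$ sets with the following property: any two points $x,x'$ of the set are joined within it by an arc of length at most $K\|x-x'\|$.*

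Without sufficient descent, (2.2) gives no control on the length of a step whose $h_k$ is tiny. So iterates with nearly equal directions need not lie near one line, and we work with cones instead. For a unit vector $u$ and $0<\omega\le1$, write $v^\perp=v-(u^Tv)u$ and define the convex cone

$$\mathcal C(u,\omega)=\{v:\|v^\perp\|\le\omega\,u^Tv\}.$$

LEMMA 3.4. *Suppose that Assumption 2.1 holds and that $f$ is definable. For each $\delta>0$ there are $M,\eta>0$ with the following property. For any $u$ and $\omega$, and any finite sequence $p_i\in\mathcal L$ with all $p_{i+1}-p_i\in\mathcal C(u,\omega)$, at most $M$ indices satisfy*

$$\|g(p_{i+1})-g(p_i)\|>\delta\quad\text{and}\quad\omega\|p_{i+1}-p_i\|\le\eta.$$

*Proof.* At each such index some component $G$ of $g$ changes by more than $\delta/\sqrt n$. It suffices to treat one component. The function

$$H(x)=\inf_{p\in\mathcal L}\{G(p)/L+\|x-p\|\}$$

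is definable and $1$-Lipschitz on $\mathbb R^n$, and it equals $G/L$ on $\mathcal L$. Let $U$ be an open definable set of full measure on which $H$ is $C^1$. Define the invertible linear map $Tv=v^\perp+\omega(u^Tv)u$. The sets

$$T\big(\{x\in U:H(x)=c,\ |u^T\nabla H(x)|\ge\kappa\}\big)\tag{3.7}$$

form a definable family with parameters $(u,\omega,c,\kappa)$. Take $N_0$ and $K$ from Lemma 3.3, and put

$$\delta'=\frac{\delta}{L\sqrt n},\qquad B=\frac\Gamma L+1,\qquad\eta=\frac{\delta'}{2(3K+1)}.$$

Suppose that $m$ of the segments $[p_i,p_{i+1}]$ have length at most $\eta/\omega$ and satisfy $|H(p_{i+1})-H(p_i)|>\delta'$. Translate all the points by one small vector. By Fubini's theorem we can choose it so that almost every point of each of these segments lies in $U$, while the strict inequalities persist and $|H(p_i)|\le B$.

Consider one such segment, with length $\ell$ and unit direction $v$. Its points outside $U$, together with those where $|v^T\nabla H|\le\delta'/(2\ell)$, are mapped by $H$ onto a set of measure at most $\delta'/2$. So the levels $c\in[-B,B]$ attained at an interior point $x\in U$ of the segment with

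$$|v^T\nabla H(x)|>\frac{\delta'}{2\ell}\ge(3K+1)\omega$$

have measure at least $\delta'/2$. Since $\|v-u\|\le\omega$, such a point satisfies $|u^T\nabla H(x)|\ge3K\omega$. By averaging, one level $c$ is attained in this way on at least $m\delta'/(4B)$ segments. Choose one such point on each. Their images under $T$ lie in the set (3.7) with $\kappa=3K\omega$.

We claim that no two of these images lie in the same piece of the decomposition. Suppose that $Tx$ and $Tx'$ do, with $x$ on the earlier segment. Then $x'-x\in\mathcal C(u,\omega)$ and $t:=u^T(x'-x)>0$, so $\|Tx'-Tx\|\le2\omega t$. Hence there is a Lipschitz arc $\zeta$ from $x$ to $x'$ such that $T\zeta$ lies in (3.7) and has length at most $2K\omega t$. Since $H\circ\zeta$ is constant, $\nabla H^T\dot\zeta=0$ almost everywhere, and so

$$3K\omega|u^T\dot\zeta|\le|u^T\nabla H|\,|u^T\dot\zeta|=|\nabla H^T\dot\zeta^\perp|\le\|T\dot\zeta\|.$$

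Integration gives $3K\omega t\le2K\omega t$, which is impossible. This proves the claim, and hence $m\le4BN_0/\delta'$. □

THEOREM 3.5. *Suppose that Assumption 2.1 holds and that $f$ is definable; $\mathcal L$ may be unbounded. Consider a method (1.1), (1.2), (2.1). Assume that, whenever (2.3) holds, there are $b\in(1,\infty)$, $\theta\in(0,1/b)$, and $\delta>0$ such that for all $k\ge2$*

$$\beta_k\le b,\qquad\|y_{k-1}\|\le\delta\ \Longrightarrow\ \beta_k\le\theta.\tag{3.8}$$

*Then (1.3) holds. In particular, it holds for $\beta_k=\max\{0,\beta_k^{\rm PR}\}$.*

*Proof.* Assume (2.3). Call $k$ *active* if $\|y_k\|>\delta$, and *good* if $h_k\ge c:=\gamma^2/(1+b)$. By (2.4), at least one of any two consecutive indices is good. We first show that the good active indices have density zero.

Since $P_N\to\infty$, for large $N$ we have

$$\sum_{k=k_0}^N|\ln\beta_k|=2\sum_{k=k_0}^N\max\{0,\ln\beta_k\}-\ln P_N\le2N\ln b.$$

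Fix a positive integer $\Delta$ and a number $Q>0$. Split the indices $k\ge k_0$ into consecutive blocks of length $\Delta$, and call a block $I$ *regular* if $\sum_{k\in I}|\ln\beta_k|\le Q$. By the last display, the union of the other blocks has upper density at most $2\Delta\ln b/Q$.

Let $I$ be a regular block with first index $i$, and put $\omega_I=4\Gamma\sum_{j\in I}a_j$. By Lemma 2.2(c), $\omega_I\le C'a_k$ for all $k\in I$, where $C'$ is independent of $I$. In particular, $\omega_I\le1$ if $i$ is large. Lemma 2.2(b) gives $\|u_k-u_i\|\le\omega_I/2$, so $s_k\in\mathcal C(u_i,\omega_I)$ for all $k\in I$. If $k\in I$ is good, then

$$\omega_I\ell_k\le C'a_k\ell_k\le(C'/c)\,z_k\ell_k,$$

and the right side tends to zero by (2.2).

By Lemma 3.4, every sufficiently late regular block contains at most $M$ good active indices, with $M$ independent of $\Delta$ and $Q$. The good active indices thus have upper density at most $M/\Delta+2\Delta\ln b/Q$. Letting $Q\to\infty$ and then $\Delta\to\infty$ shows that their density is zero.

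It follows that the active indices have upper density at most $1/2$. By (3.8),

$$\limsup_{N\to\infty}\frac{\ln P_N}{N}\le\frac12\ln(b\theta)<0,$$

which contradicts $P_N\to\infty$.

Finally, (2.3) gives $|\beta_k^{\rm PR}|\le\Gamma\|y_{k-1}\|/\gamma^2$. So the truncated Polak–Ribière parameter satisfies (3.8) with $b=2\Gamma^2/\gamma^2$, $\theta=1/(2b)$, and $\delta=\theta\gamma^2/\Gamma$. □

## 4. Nonconvergence examples.

We first show that Theorem 3.1 holds for no further pair $(\varphi,b)$. The iterates will circle a line segment. Around its ends they spiral as in Powell's analysis [14] of the Fletcher–Reeves method on a quadratic, and along each side they take one long step.

THEOREM 4.1. *Let $(\varphi,b)$ be a pair that is not admissible, and let $\delta>0$, $0<\rho<1/2$, and $\rho<\sigma<1$. There are a convex function $f:\mathbb R^2\to\mathbb R$, with Lipschitz gradient and bounded level sets, and an iteration (1.1) with exact line searches such that (1.2), (1.5), and (2.1) hold at every iteration and $\inf_k\|g_k\|>0$.*

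*Proof.* We begin by choosing $R\in(0,\delta]$ and positive angles $\alpha_2,\alpha_3,\dots$, grouped into consecutive finite *stages*. Let $\varepsilon_j$ be the last angle of stage $j\ge1$, and put $\varepsilon_0=0$. We require the following.

- (S1) The angles of stage $j$ other than the last add up to $\pi-\varepsilon_{j-1}$.
- (S2) If $k$ is not last in its stage, then $\alpha_k\le(1-\varphi(R\alpha_k))\alpha_{k+1}$. If $k$ is last, then $\alpha_k\le b\,\alpha_{k+1}$.
- (S3) $\sum_j\varepsilon_j\le R/(10\delta)$.

Suppose first that $b<\infty$. Since the pair is not admissible, $b>1$, and there is $K>0$ with $\varphi(t)\le Kt$ for all $t>0$. Put

$$\mu=\sqrt b,\qquad R=\min\Big\{\delta,\frac{\ln\mu}{2\pi K\mu}\Big\},\qquad m_j=(J+j)^2,$$

where $J$ is a large integer. Let stage $j$ consist of the angles $A_j\mu^{i/m_j}$, $0\le i\le m_j$, where

$$A_j=(\pi-\varepsilon_{j-1})\frac{\mu^{1/m_j}-1}{\mu-1}.$$

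Then (S1) holds. For large $J$, induction gives $0<\varepsilon_j=\mu A_j\le\mu\pi/m_j$, and (S3) follows. Within a stage,

$$\frac{\alpha_k}{\alpha_{k+1}}=\mu^{-1/m_j}\le1-\frac{\ln\mu}{2m_j}\le1-KR\alpha_k\le1-\varphi(R\alpha_k).$$

As $J\to\infty$, we have $m_jA_j\to\pi\ln\mu/(\mu-1)$ uniformly in $j$. Hence $\varepsilon_j/A_{j+1}\to\mu<b$ uniformly in $j$, and (S2) holds for large $J$.

Suppose next that $b=\infty$. Then $\int_0^1dt/\varphi(t)=\infty$, so $\varphi(t)\to0$ as $t\downarrow0$. Put $R=\min\{1,\delta\}$. For stage $j$, choose $0<\varepsilon\le2^{-j}R/(10\delta)$ with $\varphi(\varepsilon)\le1/2$. We claim that there are $t_0,\dots,t_N\in(0,\varepsilon]$ with

$$t_{i+1}=\frac{t_i}{1-\varphi(t_i)},\qquad\sum_{i=0}^Nt_i>2\pi.$$

If $\varphi$ vanishes somewhere, a long constant sequence will do. Otherwise, choose $t_0<\varepsilon/2$ with $\int_{t_0}^{\varepsilon/2}dt/\varphi(t)>2\pi$, and stop at the first $N$ with $t_N\ge\varepsilon/2$. Then $t_N\le2t_{N-1}<\varepsilon$, and the claim follows from

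$$t_{i+1}=\frac{t_{i+1}-t_i}{\varphi(t_i)}\ge\int_{t_i}^{t_{i+1}}\frac{dt}{\varphi(t)}.$$

Discard initial terms, and decrease the first remaining term if necessary, so that the terms before $t_N$ add up to $\pi-\varepsilon_{j-1}$. Use the resulting list as stage $j$. Since $t/(1-\varphi(t))$ is increasing and $R\le1$, conditions (S1)–(S3) hold.

We now define the iterates for $k\ge2$. Put $\vartheta_2=-\pi/2$, $\vartheta_{k+1}=\vartheta_k+\alpha_k$, and

$$n_k=(\cos\vartheta_k,\sin\vartheta_k)^T,\qquad w_k=(-\sin\vartheta_k,\cos\vartheta_k)^T.$$

Let $e_k=2\delta$ if $k$ is last in its stage, and $e_k=0$ otherwise. Starting from $c_2=(\delta,0)^T$ and $R_2=R$, set

$$c_{k+1}=c_k+e_kw_k,\qquad R_{k+1}=R_k\cos\alpha_k-e_k\sin\alpha_k,\qquad x_k=c_k+R_kn_k.$$

By (S2) and (S3), the angles of stage $j$ are at most $\varepsilon_j\le1/10$. While the radii are positive they decrease, and their total decrease in stage $j$ is at most

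$$\tfrac12\delta\varepsilon_j(\pi+\varepsilon_j)+2\delta\varepsilon_j\le5\delta\varepsilon_j.$$

By induction and (S3), $R/2\le R_k\le R$ for all $k\ge2$.

By (S1), $\vartheta_k=j\pi-\pi/2$ at the last index of stage $j$. So $c_k$ alternates between the endpoints of $S=[-\delta,\delta]\times\{0\}$, and $c_k^Tn_k\ge0$ for all $k\ge2$. Hence $c_k$ is the point of $S$ nearest to $x_k$.

For $x=(\xi,\eta)^T$ and a large number $T$, define

$$f(x)=\frac12\operatorname{dist}(x,S)^2+\frac{R}{2(T-R-3\delta)}\max\{0,\eta-\xi-3\delta\}^2.$$

This function is convex and coercive, and its gradient is Lipschitz. The second term vanishes near every $x_k$ with $k\ge2$, because there $\eta-\xi\le\delta+\sqrt2R<3\delta$. Thus $f(x_k)=R_k^2/2$ and $g_k=R_kn_k$ for $k\ge2$.

Set $d_k=(R_k/\sin\alpha_k)w_{k+1}$ for $k\ge2$. The frame $(n_{k+1},w_{k+1})$ is the rotation of $(n_k,w_k)$ through $\alpha_k$. This gives

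$$s_k=\ell_kw_{k+1},\qquad\ell_k=R_k\sin\alpha_k+e_k\cos\alpha_k,\qquad d_k+g_k=R_k\cot\alpha_k\,w_k.$$

Therefore $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, with

$$0<\beta_{k+1}=\frac{R_{k+1}}{R_k}\,\frac{\sin\alpha_k}{\tan\alpha_{k+1}}<\frac{\alpha_k}{\alpha_{k+1}}.$$

If $k$ is not last in its stage, then $\ell_k\le R\alpha_k$, and (S2) gives $\beta_{k+1}\le1-\varphi(\ell_k)\le b$. If $k$ is last, then $\ell_k>\delta$ and $\beta_{k+1}\le b$. This verifies (1.5) for $\beta_3,\beta_4,\dots$.

For $k\ge2$ we also have $h_k=R_k^2>0$ and $g_{k+1}^Td_k=0$. By convexity, each step minimizes $f$ on its line. Moreover,

$$f(x_k)-f(x_{k+1})+\tfrac12g_k^Ts_k=\tfrac12\big(R_k^2-R_{k+1}^2-R_k\ell_k\sin\alpha_k\big)=\tfrac12e_kR_{k+1}\sin\alpha_k\ge0,$$

so (1.2) holds.

It remains to supply the first step. Take $x_1=(-T,-R)^T$. Since $x_2=(\delta,-R)^T$ and $w_2=(1,0)^T$, direct calculation gives

$$d_1=-g_1=(T-\delta+R)w_2,\qquad s_1=(T+\delta)w_2,\qquad g_2^Td_1=0.$$

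Thus (1.1) holds with $\beta_2=R\cot\alpha_2/(T-\delta+R)$, which lies in $(0,1]$ for large $T$, and $\ell_1>\delta$. Also $f(x_1)-f(x_2)=T^2/2+O(T)$ and $-g_1^Ts_1=T^2+O(T)$. Since $\rho<1/2$, the first step satisfies (1.2) for large $T$. All gradients $g_k$ have norm at least $R/2$, and the proof is complete. □

Condition (3.8) measures a step by $y_{k-1}$, whereas (1.4) uses $s_{k-1}$. The second example shows that this change is needed when the level set is unbounded.

THEOREM 4.2. *Let $0<\rho\le1/4$ and $\rho<\sigma<1$. There are a convex definable function on $\mathbb R^2$ satisfying Assumption 2.1 and an iteration (1.1) with exact line searches such that (1.2), (1.4), and (2.1) hold and $\|g_k\|\ge1$ for all $k$.*

*Proof.* Let $f(\xi,\eta)=e^{-\xi}+\chi(\eta)$, where $\chi(\eta)=2\eta^2$ for $|\eta|\le1/4$ and $\chi(\eta)=|\eta|-1/8$ otherwise. On each level set $\xi$ is bounded below, so Assumption 2.1 holds.

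Take $\beta_k\equiv2$, $x_1=-(\ln2)(1,\frac12)^T$, and $\lambda_1=\ln2$. Then $d_1=(2,1)^T$ and $x_2=-x_1$. Put $D_1=2$, and for $k\ge2$ put

$$D_k=2D_{k-1}+\frac1{D_{k-1}},\qquad r_k=\frac{D_k}{D_{k-1}}\in\Big(2,\frac94\Big],\qquad\lambda_k=\frac{\ln r_k}{D_k}.$$

By induction, for $k\ge2$ the first component of $x_k$ is $\ln D_{k-1}$, the second exceeds $1/4$, and

$$g_k=(-1/D_{k-1},1)^T,\qquad d_k=(D_k,1)^T,\qquad h_k=r_k-1>0.$$

Hence $g_{k+1}^Td_k=0$ for all $k\ge1$. The ratio $(f(x_k)-f(x_{k+1}))/(\lambda_kh_k)$ equals $3/(10\ln2)>1/4$ for $k=1$. For $k\ge2$ it equals

$$\frac{r_k-1-\ln r_k}{(r_k-1)\ln r_k}\ge\frac{1-\ln2}{(5/4)\ln(9/4)}>\frac14.$$

So (1.2) holds. Every step is longer than $\ln2$, and therefore (1.4) holds with $b=2$ and $\delta=1/2$. □

## 5. Discussions.

Theorems 3.1 and 4.1 settle which conditions of the form (1.5) guarantee convergence, given nonnegative parameters, descent directions, strong Wolfe steps with $\rho<1/2$, a Lipschitz gradient, and a bounded level set. If $\varphi(t)=t^p$ near zero, the answer is $p<1$ for every $b>1$. A finite bound $b>1$ matters only on a finer scale: $\varphi(t)=t\ln(1/t)$ near zero suffices with such a bound and fails without it.

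Descent remains a hypothesis of our results. Corollary 3.2 and Theorem 3.5 allow $\beta_k=0$ at any iteration, so it can be enforced by restarting only when the proposed direction is not downhill.

All our conclusions concern the lower limit (1.3). Also, Theorem 3.5 uses an upper bound on $\beta_k$. We do not know whether the truncated Hestenes–Stiefel and Liu–Storey methods converge on definable functions when sufficient descent and boundedness of the level set are both dropped.
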